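# On the Adjoint State in Navier–Stokes Shape Optimization Without Uniqueness or Nondegeneracy of the Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shape optimization for the stationary Navier–Stokes equations with no-slip walls is considered in dimensions two and three, for arbitrary viscosity. The state need not be unique, and its linearization may be singular. We assume that the force is $C^2$ and that the movable boundary contains a $C^2$ piece on which the wall shear is not zero. Then every solution of the linearized state equation is realized by a family of exact flows on diffeomorphic domains. All $C^1$ integral cost functionals of quadratic growth have a derivative along this family, although the state is only estimated with Hölder exponent $5/8$. Consequently, if the shape is optimal with respect to diffeomorphisms uniformly close to the identity, an adjoint state exists and the shape gradient vanishes. Surjectivity of the linearized constraint is not required, and a three-dimensional example shows that it can fail. Applications to vortex reduction, volume constraints and changes of the viscosity are given.

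**Key words:** Shape derivative, Navier–Stokes equations, Adjoint state, Abnormal multiplier, Needle variation.

## 1 Introduction

We study the minimization of

$$J(u,\Omega)=\int_\Omega j(x,u,\nabla u)\,dx \tag{1}$$

over domains $\Omega\subset\mathbb R^d$, $d=2,3$, and solutions $u$ of

$$-\nu\Delta u+(u\cdot\nabla)u+\nabla p=f,\quad \operatorname{div}u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega . \tag{2}$$

Here $j=j(x,w,F)$, and $g$ vanishes on the part of the boundary that may be moved. Since the work of Pironneau [17], an optimal pair is expected to admit an adjoint state $\lambda$, solving

$$-\nu\Delta\lambda-(u\cdot\nabla)\lambda+(\nabla u)^T\lambda+\nabla q=j_w-\operatorname{div}j_F,\quad \operatorname{div}\lambda=0,\quad \lambda|_{\partial\Omega}=0, \tag{3}$$

such that on the movable boundary

$$\nu\,\partial_nu\cdot\partial_n\lambda+j-j_F:\nabla u=0 . \tag{4}$$

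Rigorous derivations, see e.g. [3], [10], [12], assume small data or large viscosity, so that the state is unique and the linearized operator is invertible. The arguments extend to branches of nonsingular solutions. A Lagrange multiplier approach for a planar channel is given in [11]. Ito, Kunisch and Peichl [13] and Kasumba and Kunisch [14] dispense with the derivative of the state. They require a unique state $u^t$ on the perturbed domains, the estimate $\|u^t-u\|=o(t^{1/2})$, and a solution of the adjoint equation. For (2) these requirements are again verified for small data. Vortex reduction, which motivates [14], is also of interest far outside this regime. There a nearby domain may carry several nearby states or none, and (3) is solvable only under compatibility conditions. Control problems with multiple states on a fixed domain are treated in [1]. For shapes, we know of no proof of (3)–(4) that does not need the linearized constraint to be onto.

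In this paper we prove (3)–(4) for every $\nu>0$, without uniqueness, nondegeneracy or surjectivity (Theorem 2.2). Besides smoothness and growth conditions on $f$ and $j$, we assume that the movable boundary is $C^2$ near one point at which $\partial_nu\ne0$. The rest of the boundary is arbitrary, and there (4) holds in a weak form. The result follows from a sensitivity theorem in the spirit of [14]. Every solution of the linearized equation is realized by exact flows with $\|u^t-u\|_{H^1}=O(t^{5/8})$, and the cost has the expected derivative along them (Theorem 2.1).

The difficulty comes from *abnormal multipliers*. These are solutions of the homogeneous equation (3) which are insensitive, to first order, to all deformations. They satisfy $\partial_nu\cdot\partial_n\lambda=0$. For a scalar equation, unique continuation would give $\lambda=0$. Here this argument breaks down for two reasons.

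1. The two vectors may be orthogonal, a difficulty also met in [5]. Proposition 3.1 shows that this does occur.
2. Even $\partial_n\lambda=0$ does not determine the pressure. For instance, $\lambda=(x_2^2,0)$, $q=2\nu x_1$ solves the Stokes system in a half-plane, compare [7] and [15, Section 1.5]. A smooth normal displacement $\sigma$ then acts, formally, through $\int\sigma^2\,\partial_nu\cdot\nabla q\,ds$, which may have only one sign. Such a sign is the mechanism behind abnormal minimizers in control theory [16].

Our approach is to allow abnormal multipliers and to solve the corresponding equations by other means. We cut a microscopic hole into the wall and open a reservoir behind it, leaving a thin rim. By a reflection symmetry, the hole has no leading order effect on a multiplier of the second kind. Raising or lowering the rim then produces an effect of either sign. Finitely many holes restore the state equation exactly, at a negligible cost.

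The use of needle variations together with Brouwer's theorem goes back to [18]. The rescaling of small perturbations is familiar from topological derivatives [19], [9], and Stokes flow past a hole in a thin wall is a classical problem [6].

The holes are small in $C^0$ and bounded in the Lipschitz norm, but they are not small in $C^1$. Optimality is therefore understood with respect to diffeomorphisms that are uniformly close to the identity. This includes global minimizers over all $C^2$ domains, the class considered in [14]. We do not decide whether optimality under $C^2$-small deformations is enough. Perimeter terms, curvature bounds and the existence of minimizers are not treated.

Section 2 contains the general theory. Section 3 gives applications and the example of an abnormal multiplier. Two computations in the half-space are deferred to the Appendix.

## 2 Shape derivative

Let $D\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz domain, and let $W\subset D$ be the open set in which the boundary may be moved. The reference domain $\Omega\subset D$ is open and connected. We denote by $\mathscr T$ the group of $C^\infty$ diffeomorphisms of $\mathbb R^d$ that equal the identity outside a compact subset of $W$. The competing domains are $T(\Omega)$, $T\in\mathscr T$, and the deformation fields form the space $\mathscr H=C_c^\infty(W)^d$.

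### 2.1 Notation and assumptions

We write $(\nabla v)_{ik}=\partial_kv_i$, $[v,w]=\int\nabla v:\nabla w\,dx$ and $\|v\|=[v,v]^{1/2}$. For an open set $G$, let $\mathscr D(G)$ be the space of smooth divergence free fields with compact support in $G$, and let $V(G)$ be its completion in $\|\cdot\|$. Its elements are extended by zero. For all sets $G$ used below, Poincaré's inequality embeds $V(G)$ in $H^1_{loc}(\mathbb R^d)^d$. We put $V=V(\Omega)$.

**(H1)** $\nu>0$, $f\in C^2(\bar D)^d$, and $g\in H^1(D)^d$ is divergence free and vanishes in $W$.

A *state* on $\Omega$ is a field $u\in g+V$ such that

$$\langle E(u),\varphi\rangle:=\int_D\nu\nabla u:\nabla\varphi+(u\cdot\nabla)u\cdot\varphi-f\cdot\varphi\,dx=0\qquad\text{for all }\varphi\in V .$$

We fix a state $u$. It vanishes in $W\setminus\Omega$. Let $\Gamma$ be the set of points of $\partial\Omega\cap W$ near which $\Omega$ is the region on one side of a $C^2$ graph, and let $n$ be the outer normal. By local regularity for the Stokes system [8, Chapter IV] and the usual bootstrap, $u$ is of class $W^{2,p}$ locally in $\Omega\cup\Gamma$, for all $p<\infty$. On $\Gamma$ we have $\nabla u=\partial_nu\otimes n$, and $\partial_nu$ is tangential.

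**(H2)** $j\in C^1(\bar D\times\mathbb R^d\times\mathbb R^{d\times d})$, and

$$|j|+|j_x|\le C(1+|w|^2+|F|^2),\qquad |j_w|+|j_F|\le C(1+|w|+|F|).$$

**(H3)** There is a point $x_0\in\Gamma$ with $\partial_nu(x_0)\neq0$.

Under (H3) we fix balls $O_1\Subset O_2\Subset O_3\Subset W$ centred at $x_0$. They are so small that $\partial\Omega\cap\bar O_3$ is part of one $C^2$ graph in $\Gamma$, on which $\partial_nu\ne0$. We set $\gamma=\Gamma\cap O_1$.

### 2.2 Properties of the transformations

For a smooth diffeomorphism $T$ equal to the identity outside a bounded set, the Piola transform is defined by

$$(P_Tv)\circ T=(\det DT)^{-1}DT\,v .$$

It preserves the condition $\operatorname{div}v=0$, maps $V(G)$ onto $V(T(G))$, and satisfies $P_{S\circ T}=P_SP_T$. Moreover $P_Tg=g$ for $T\in\mathscr T$, and

$$\dot P_hv:=\tfrac{d}{dt}P_{id+th}v\big|_{t=0}=-(h\cdot\nabla)v+(v\cdot\nabla)h-(\operatorname{div}h)v .$$

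For $v,w\in H^1_{loc}$ we put

$$k_T(v,w)=\int\big(\nabla P_Tv:\nabla P_Tw-\nabla v:\nabla w\big)\,dx .$$

The integrand has bounded support, and

$$k_{S\circ T}(v,w)=k_S(P_Tv,P_Tw)+k_T(v,w). \tag{5}$$

The constraint and the cost are transported to $\Omega$ by

$$\langle\tilde E(v,T),\varphi\rangle=\langle E(P_T(u+v)),P_T\varphi\rangle,\qquad \tilde J(v,T)=J(P_T(u+v),T(\Omega)).$$

For $v\in V$, the field $P_T(u+v)$ is a state on $T(\Omega)$ if and only if $\tilde E(v,T)=0$ in $V^*$.

Let $h$ vary near $0$ in a finite dimensional subspace of $\mathscr H$, with any norm $|h|$. After the substitution $x\mapsto x+h(x)$, the form $\langle E(P_{id+h}w),P_{id+h}\varphi\rangle$ is the integral of a polynomial in $w,\nabla w,\varphi,\nabla\varphi$ whose coefficients are bounded and $C^2$ in $h$. Hence $(v,h)\mapsto\tilde E(v,id+h)\in V^*$ is $C^2$. By (H2) and the continuity of Nemytskii operators, $(v,h)\mapsto\tilde J(v,id+h)$ is $C^1$, even for $v\in H^1_0(D)^d$. We denote the derivatives at $(0,0)$ by

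$$A(v,h)=Lv+Bh\in V^*,\qquad J'(v,h)\in\mathbb R,\qquad (v,h)\in V\times\mathscr H .$$

Here $\langle Lv,\varphi\rangle=\nu[v,\varphi]+\langle L_cv,\varphi\rangle$, where

$$\langle L_cv,\varphi\rangle=-\int_D(u\cdot\nabla)\varphi\cdot v+(v\cdot\nabla)\varphi\cdot u\,dx .$$

Since $L_c:V\to V^*$ is compact, $L$ is a Fredholm operator of index zero. The solutions of the linearized state equation form the space $\mathscr N=\ker A$. The weak form of (3) is

$$\lambda\in V,\qquad \langle Lv,\lambda\rangle=J'(v,0)\quad\text{for all }v\in V. \tag{6}$$

The next computation is standard, compare [14].

**Lemma 2.1.** *Assume (H1), (H2) and $j\in C^2$, and let $\lambda$ solve (6). If $h\in\mathscr H$ and $\operatorname{supp}h\cap\partial\Omega\subset\Gamma$, then*

$$J'(0,h)-\langle Bh,\lambda\rangle=\int_\Gamma\big(\nu\,\partial_nu\cdot\partial_n\lambda+j-j_F:\nabla u\big)\,h\cdot n\,ds . \tag{7}$$

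*Proof.* Both $u$ and $\lambda$ are $W^{2,p}$ in $\Omega$ near $\operatorname{supp}h$. The fields $\dot P_hu$ and $\dot P_h\lambda$ are divergence free in $\Omega$. Their traces $-(h\cdot n)\partial_nu$ and $-(h\cdot n)\partial_n\lambda$ are tangential. Put $I=\int_\Gamma\nu\,\partial_nu\cdot\partial_n\lambda\;h\cdot n\,ds$ and $\varrho=j_w-\operatorname{div}j_F$.

By the transport theorem, $\langle Bh,\lambda\rangle$ is a sum of three terms. The motion of the boundary contributes $I$. The term with $\dot P_h\lambda$ contributes $-I$, by (2) and Green's formula. The term with $\dot P_hu$ contributes $\int_\Omega\varrho\cdot\dot P_hu\,dx-I$, by (3). In the same way,

$$J'(0,h)=\int_\Omega\varrho\cdot\dot P_hu\,dx+\int_\Gamma(j-j_F:\nabla u)\,h\cdot n\,ds .$$

Subtraction gives (7). □

### 2.3 Abnormal multipliers

The range of $A$ contains $L(V)$, so it is closed and has finite codimension. Its annihilator

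$$\Lambda=\{\lambda\in V:\ \langle Az,\lambda\rangle=0\ \text{ for all }z\in V\times\mathscr H\}$$

is the finite dimensional space of abnormal multipliers. Its elements solve (6) with $j=0$, so they are $C^1$ up to $\Gamma$ and Lipschitz in $O_3$. We write $\Lambda=\Lambda_1\oplus\Lambda_2$, where $\Lambda_2=\{\lambda\in\Lambda:\partial_n\lambda=0\text{ on }\gamma\}$ and $\Lambda_1$ is any complement.

**Lemma 2.2.** *Assume (H1) and (H3).*

*(1) Every $\lambda\in\Lambda$ satisfies $\partial_nu\cdot\partial_n\lambda=0$ on $\gamma$.*

*(2) Every $\lambda\in\Lambda_2$ is $C^2$ up to $\gamma$, and $D^2\lambda=c\otimes n\otimes n$ on $\gamma$ with a continuous tangential field $c$. If $c\equiv0$, then $\lambda=0$.*

*Proof.* Part (1) is Lemma 2.1 with $j=0$. For (2), let $\varpi_{ik}=\partial_i\lambda_k-\partial_k\lambda_i$. Taking the curl of the homogeneous equation (3), we obtain

$$\Delta\lambda_k=\sum_i\partial_i\varpi_{ik},\qquad |\nu\Delta\varpi+(u\cdot\nabla)\varpi|\le C|\nabla u||\nabla\lambda| . \tag{8}$$

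Locally in $\Omega\cup\gamma$ we have $\varpi\in W^{1,p}$ and $\Delta\varpi\in L^p$, and $\varpi=0$ on $\gamma$. Regularity for the Dirichlet Laplacian gives $\varpi\in W^{2,p}$. Then $\Delta\nabla\lambda\in L^p$ and $\nabla\lambda=0$ on $\gamma$, so $\nabla\lambda\in W^{2,p}$. Thus $\lambda$ is $C^2$ up to $\gamma$. The form of $D^2\lambda$ follows from $\nabla\lambda|_\gamma=0$, and $c\cdot n=0$ follows from $\operatorname{div}\lambda=0$.

If $c\equiv0$, the extension of $\mathbf y=(\lambda,\varpi)$ by zero belongs to $H^2_{loc}(\Omega\cup O_1)$. By (8) it satisfies $|\Delta\mathbf y|\le C|\nabla\mathbf y|$ locally. A solution of such a system of inequalities which vanishes on an open subset of a connected set vanishes identically [2]. Hence $\lambda=0$. □

### 2.4 A problem in the half-space

Write $x=(x',y)$ and $\mathbb H=\{y>0\}$, and identify $a\in\mathbb R^{d-1}$ with $(a,0)$. The leading terms of $u$ and $\lambda$ at the wall are the *profiles*

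$$U_a=y_+\,a,\qquad Z_a=\tfrac12y_+^2\,a .$$

A *pattern* is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^d$ equal to the identity outside a bounded set. Given $\Phi$ and $a$, there is a unique $\chi\in V(\mathbb H)$ with

$$[\chi,\varphi]+k_\Phi(U_a+\chi,\varphi)=0\qquad\text{for all }\varphi\in V(\mathbb H). \tag{9}$$

Indeed, $[\varphi,\varphi]+k_\Phi(\varphi,\varphi)=\|P_\Phi\varphi\|^2$ is coercive. The field $P_\Phi(U_a+\chi)$ is the Stokes shear flow in $\Phi(\mathbb H)$. The effect of the pattern on a profile $Y$ is the number

$$M_\Phi(a,Y)=k_\Phi(U_a+\chi,Y),$$

which is bilinear in $(a,Y)$. The following lemma is the central step of the paper.

**Lemma 2.3.** *Let $a\ne0$. Let either $Y=U_b$ with $b\neq0$ and $a\cdot b=0$, or $Y=Z_c$ with $c\ne0$. Then there is a pattern $\Phi$ with $M_\Phi(a,Y)>0$.*

*Proof.* We abbreviate $U=U_a$.

*Step 1. A thin wall with a hole.* Let $\omega\subset\mathbb R^{d-1}$ be a bounded open convex neighbourhood of $0$, and put

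$$G_\omega=\mathbb R^d\setminus\{(x',0):x'\notin\omega\}.$$

Define bounded functionals on $V(G_\omega)$ by

$$\ell_{U_b}(\psi)=\int_\omega b\cdot\psi(x',0)\,dx',\qquad \ell_{Z_c}(\psi)=-\int_\omega(c\cdot x')\,\psi_d(x',0)\,dx' .$$

Let $\psi\in H^1(\mathbb R^d)^d$ be divergence free, have compact support and vanish on $\partial G_\omega$. Integration by parts gives, for every profile $Y$,

$$[Y,\psi]=-\ell_Y(\psi). \tag{10}$$

Let $e_Y\in V(G_\omega)$ be the Riesz representative of $\ell_Y$, and define the symmetric matrix $\Sigma_\omega$ by $a\cdot\Sigma_\omega b=[e_{U_a},e_{U_b}]$. By Lemma A.2, $\Sigma_\omega$ is positive definite, and for $d=3$ we can choose $\omega$ so that it is not a multiple of the identity. A rotation of $\omega$ conjugates $\Sigma_\omega$ by that rotation.

The reflection $\psi\mapsto(\psi'(x',-y),-\psi_d(x',-y))$ is an isometry of $V(G_\omega)$. It preserves $\ell_U$ and changes the sign of $\ell_{Z_c}$. So $e_U$ is even and $e_{Z_c}$ is odd, and therefore

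$$[e_U,e_{Z_c}]=0,\qquad\text{the trace of }e_{Z_c}\text{ on }\{y=0\}\text{ is normal.} \tag{11}$$

*Step 2. Approximation by patterns.* For every compact $K\subset G_\omega$ there is a pattern $\Psi$ with

$$\mathbb H\cup K\subset\Psi(\mathbb H)\subset G_\omega .$$

To see this, note that $G_\omega$ is open and star-shaped about $0$. For small $\delta>0$, the segments from $\delta e_d$ to $K$ therefore fill a compact subset of $G_\omega$. Let $0\le\vartheta\in C_c^\infty(G_\omega)$ equal $1$ on this set. The backward flow of $\vartheta(x)(x-\delta e_d)$ maps $\mathbb H$ into itself and contracts $K$ to $\delta e_d$. We take for $\Psi$ the forward flow at a large time.

Next let $\eta(x)=\eta_0(x/R)$, where $\eta_0\in C_c^\infty(B(0,2))$ equals $1$ on $B(0,1)$, and $\bar\omega\subset B(0,R)$. For small $\sigma\in\mathbb R$, the map $S=id+\sigma\eta e_d$ lifts the rim of the hole by $\sigma$. Consider $\Phi=S\circ\Psi$ and put

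$$G=\Psi(\mathbb H),\qquad e=P_\Psi(U+\chi)-U,\qquad \psi_0=P_\Psi Y-Y .$$

Since $G\supset\mathbb H$, Lemma A.1(1) applied to $P_\Psi^{-1}e$ and $P_\Psi^{-1}\psi_0$ shows that $e,\psi_0\in V(G)$. Equation (9) says that $[P_S(U+e),P_S\psi]=0$ for $\psi\in\mathscr D(G)$. By (10), this means

$$[e,\psi]+k_S(U+e,\psi)=\ell_U(\psi)\qquad\text{for all }\psi\in V(G). \tag{12}$$

The fields $\psi_0$ and $e-\chi$ have compact support, and (5) gives

$$M_\Phi(a,Y)=k_S(U+e,Y+\psi_0)+[U+e,\psi_0]+[e-\chi,Y].$$

The terms with $\psi_0$ cancel by (10) and (12). As $\chi=0$ on $\{y=0\}$, we obtain

$$M_\Phi(a,Y)=k_S(U+e,Y)-\ell_Y(e). \tag{13}$$

The form $k_S$ on $H^1(B(0,3R))$ depends smoothly on $\sigma$ and vanishes at $\sigma=0$. For small $\sigma$, equation (12) is therefore also uniquely solvable with $G=G_\omega$. Let $M(\sigma)$ be the corresponding value of the right hand side of (13). As $K$ exhausts $G_\omega$, Céa's lemma gives $M_\Phi(a,Y)\to M(\sigma)$. It suffices to find $\omega$, $R$ and $\sigma$ with $M(\sigma)>0$. Note that $M(0)=-[e_U,e_Y]$.

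*Step 3. The case $Y=U_b$.* Here $d=3$ and $M(0)=-a\cdot\Sigma_\omega b$. If $\Sigma_\omega$ is not scalar and $a\perp b$, this number takes both signs as $\omega$ is rotated.

*Step 4. The case $Y=Z:=Z_c$.* Choose $\omega$ with $a\cdot\Sigma_\omega c\ne0$. This is possible for a disc or an interval if $a\cdot c\ne0$, and as in Step 3 otherwise. By (11), $M(0)=0$, so it is enough to show that $M'(0)\neq0$.

Let $\dot k$ be the derivative of $k_S$ at $\sigma=0$. Differentiating (12) gives $[\dot e,\psi]=-\dot k(U+e_U,\psi)$. Taking $\psi=e_Z$ and using (13), we find

$$M'(0)=\dot k(U+e_U,Z)+\dot k(e_Z,U)+\dot k(e_U,e_Z). \tag{14}$$

For a profile $Y$, let $Y^\circ$ be the polynomial that equals $Y$ in $\mathbb H$. It solves the Stokes system with a pressure $\pi$ independent of $y$. We claim that, for divergence free $w\in H^1_{loc}$ vanishing on $\partial G_\omega$,

$$\dot k(w,Y)=-\int_\omega w\cdot\partial_y^2Y^\circ\,dx'+\int_{\mathbb H}\nabla w:\nabla\dot P_{\eta e_d}Y^\circ\,dx . \tag{15}$$

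Indeed, $P_SY$ vanishes outside $S(\mathbb H)$, and in $S(\mathbb H)$ it equals $Y^\circ+\sigma\dot P_{\eta e_d}Y^\circ+O(\sigma^2)$ in $C^1$. The term of order $\sigma$ gives the last integral in (15). By Green's formula, the integral of $\nabla P_Sw:\nabla Y^\circ$ over $S(\mathbb H)\cap B(0,3R)$ equals

$$\int_\omega w(x',0)\cdot\big(\pi(x')e_d-\partial_yY^\circ(x',\sigma)\big)\,dx'$$

plus a term on $\partial B(0,3R)$ which does not depend on $\sigma$. Here we used that $S$ is a translation near $\bar\omega$. This proves (15).

We now evaluate the three terms of (14).

- The field $\dot P_{\eta e_d}Z^\circ$ is divergence free, has compact support and vanishes on $\{y=0\}$. Its restriction to $\mathbb H$ is therefore orthogonal to $U+e_U$, by (10). So (15) shows that the first term is $-\ell_{U_c}(e_U)=-a\cdot\Sigma_\omega c$.
- The trace of $\dot P_{\eta e_d}U^\circ$ is $-\eta a$. The field $e_Z$ is orthogonal to $V(\mathbb H)$, and by (11) its trace is $\beta e_d$ with $\operatorname{supp}\beta\subset\bar\omega$. By (15) and Lemma A.1(2), the second term is $\int\beta\operatorname{div}_{x'}(\eta a)\,dx'=0$.
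- The integrand of the third term is supported in $R\le|x|\le2R$. There $|\nabla\eta|\le C/R$ and $|\nabla^2\eta|\le C/R^2$, and both fields vanish on $\{y=0\}$. By Poincaré's inequality on this annulus, the term is $O(1/R)$.

Thus $M'(0)=-a\cdot\Sigma_\omega c+O(1/R)$, which is not zero for large $R$. □

We return to $\Omega$. Choose rotations $\mathsf R_x$, continuous in $x\in\gamma$, with $\mathsf R_xe_d=-n(x)$, and use them to identify tangent vectors with elements of $\mathbb R^{d-1}$. Put $a(x)=-\partial_nu(x)$. For $x\in\gamma$ and a pattern $\Phi$, define $M^l(x,\Phi)\in\Lambda_l^*$, $l=1,2$, by

$$M^1(x,\Phi)\lambda=M_\Phi\big(a(x),U_{-\partial_n\lambda(x)}\big),\qquad M^2(x,\Phi)\lambda=M_\Phi\big(a(x),Z_{c(x)}\big),$$

where $c$ is the field from Lemma 2.2. These functionals are continuous in $x$.

**Lemma 2.4.** *Assume (H1) and (H3). There are finitely many distinct points $x_i\in\gamma$, patterns $\Phi_i$, a closed ball $\Xi$ of positive radius about $0$ in $\Lambda^*=\Lambda_1^*\times\Lambda_2^*$, and continuous functions $r_i:\Xi\to(0,\infty)$ such that*

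$$\Big(\sum_ir_i(\xi)^dM^1(x_i,\Phi_i),\ \sum_ir_i(\xi)^{d+1}M^2(x_i,\Phi_i)\Big)=\xi\qquad\text{for all }\xi\in\Xi . \tag{16}$$

*Proof.* By Lemmas 2.2 and 2.3, each nonzero $\lambda\in\Lambda_l$ satisfies $M^l(x,\Phi)\lambda>0$ for some $(x,\Phi)$. By separation, the convex cone generated by the $M^l(x,\Phi)$ is all of $\Lambda_l^*$. Choose disjoint finite index sets $I_1,I_2$ and pairs $(x_i,\Phi_i)$ such that the vectors $M_i^l=M^l(x_i,\Phi_i)$, $i\in I_l$, generate this cone. If $\Lambda_l=\{0\}$, we take $I_l=\emptyset$. Every element of $\Lambda_l^*$ is a combination of these vectors with strictly positive coefficients. Hence the triangular map

$$r\mapsto\Big(\sum_{I_1\cup I_2}r_i^dM_i^1,\ \sum_{I_2}r_i^{d+1}M_i^2\Big)$$

has a zero with all $r_i>0$, and its derivative there is onto. Such a zero persists under perturbations that are small in $C^1$.

Now replace each $i\in I_1$ by $K$ copies of size $K^{-1/d}r_i$. The left hand side of (16) then differs from the triangular map only by the term $K^{-1/d}\sum_{I_1}r_i^{d+1}M_i^2$. Fix $K$ large, and then move the points slightly to make them distinct. The implicit function theorem provides a continuous local right inverse. □

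### 2.5 The derivative of the cost

The next proposition solves the state equation up to finitely many scalar equations and determines their leading part.

**Proposition 2.1.** *Assume (H1) and (H3). Let $\mathscr K$ be a compact subset of a finite dimensional subspace of $\mathscr N$, and write $t=\varepsilon^{4d/5}$. There are $\varepsilon_0>0$ and a map*

$$(0,\varepsilon_0]\times\mathscr K\times\Xi\ni(\varepsilon,z_0,\xi)\mapsto(v,T,\hat\xi)\in V\times\mathscr T\times\Lambda^*,$$

*continuous for the $C^2$ topology on $\mathscr T$, with the following properties. The estimates refer to $\varepsilon\to0$ and are uniform in $z_0=(v_0,h_0)$ and $\xi$.*

*(a) If $\hat\xi=0$, then $P_T(u+v)$ is a state on $T(\Omega)$.*

*(b) $T=(id+h)\circ N$, where $h=th_0+o(t)$ in a fixed finite dimensional subspace of $\mathscr H$. The maps $N$ are uniformly bi-Lipschitz and equal the identity outside balls of radius $O(\varepsilon)$ about the $x_i$.*

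*(c) $\|v\|=O(\varepsilon^{d/2})$, $\|v-tv_0\|_{L^2}=o(t)$, and $P_T(u+v)\to u$ in $H^1(D)$.*

*(d) $\tilde J(v,T)=J(u,\Omega)+tJ'z_0+o(t)$ for every $j$ satisfying (H2).*

*(e) $\hat\xi=\xi+o(1)$.*

*Proof. Step 1. The needle variation.* Put $s_i=\varepsilon r_i(\xi)$ and $\mathsf R_i=\mathsf R_{x_i}$. Let $\mathcal B_\varepsilon=\bigcup_iB(x_i,\rho\varepsilon)$ with a fixed large $\rho$. Define $N=id$ outside $\mathcal B_\varepsilon$ and

$$N(x)=x_i+s_i\mathsf R_i\Phi_i\big(\mathsf R_i^T(x-x_i)/s_i\big)\qquad\text{in }B(x_i,\rho\varepsilon).$$

Write $\|w\|_\varepsilon=\|\nabla w\|_{L^2(\mathcal B_\varepsilon)}$. If $w$ vanishes in $\mathcal B_\varepsilon\setminus\Omega$, then $w$ and $P_Nw$ vanish on a fixed fraction of each ball. Scaling and the Poincaré–Sobolev inequality give

$$\|w\|_{L^2(\mathcal B_\varepsilon)}\le C\varepsilon\|w\|_\varepsilon,\quad \|w\|_{L^4(\mathcal B_\varepsilon)}\le C\varepsilon^{1-d/4}\|w\|_\varepsilon,\quad C^{-1}\|w\|_\varepsilon\le\|P_Nw\|_\varepsilon\le C\|w\|_\varepsilon . \tag{17}$$

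The first two bounds also hold for $P_Nw$. Since $u$ is Lipschitz in $O_3$, we have $\|u\|_\varepsilon\le C\varepsilon^{d/2}$.

Choose a finite dimensional $\mathscr H_0\subset\mathscr H$ such that $X=V\times\mathscr H_0$ contains $\mathscr K$ and $A(X)=A(V\times\mathscr H)$. For $z=(v,h)\in X$ and $T=(id+h)\circ N$ we split

$$\tilde E(v,T)=Az+Q(z)+\mathcal R(z),\qquad Q(z)=\tilde E(v,id+h)-Az .$$

The term $\mathcal R(z)=\tilde E(v,T)-\tilde E(v,id+h)$ is an integral over $\mathcal B_\varepsilon$ only. With $w=u+v$, write $\mathcal R(z)=\nu k_N(w,\cdot)+\mathcal R_1(z)$. Estimating the viscous, convective and force terms by (17), we get

$$|\langle\mathcal R_1(z),\varphi\rangle|\le C\big(|h|\,\|w\|_\varepsilon+\varepsilon^{2-d/2}\|w\|_\varepsilon^2+\varepsilon^{d/2+1}\big)\|\varphi\|_\varepsilon .$$

Thus, on any ball $\|z\|\le C_0\varepsilon^{d/2}$ and with constants depending on $C_0$,

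$$\|Q(z)\|_{V^*}\le C\varepsilon^d,\qquad|\langle\mathcal R_1(z),\varphi\rangle|\le C\varepsilon^{d/2+1}\|\varphi\|_\varepsilon,\qquad|\langle\mathcal R(z),\varphi\rangle|\le C\varepsilon^{d/2}\|\varphi\|_\varepsilon . \tag{18}$$

The same estimates, applied to the derivatives in $z$, show that $Q$ and $\mathcal R_1$ have Lipschitz constants $O(\varepsilon)$ on this ball.

*Step 2. Reduction to finitely many equations.* Choose a linear map $\zeta:\Lambda^*\to V^*$ with $\langle\zeta\tau,\lambda\rangle=\tau(\lambda)$ for $\lambda\in\Lambda$. Let $\Pi$ be the projection of $X$ onto the finite dimensional space $\mathscr N\cap X$ which is orthogonal in $L^2(D)^d\times\mathscr H_0$. Consider

$$\mathcal A_N:\ker\Pi\times\Lambda^*\to V^*,\qquad \mathcal A_N(z,\tau)=Az+\nu k_N(v,\cdot)-\zeta\tau .$$

For $N=id$ this is an isomorphism. By (17), the forms $[\cdot,\cdot]+sk_N$, $0\le s\le1$, are uniformly coercive on $V$. Hence $\mathcal A_N$ is Fredholm of index zero.

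We claim that $\mathcal A_N$ has a uniformly bounded inverse for small $\varepsilon$. Otherwise there are $\varepsilon_m\to0$ and unit vectors $(z_m,\tau_m)$ whose images tend to zero. For fixed $\varphi$ we have $|k_N(v_m,\varphi)|\le C\|\varphi\|_{\varepsilon_m}\to0$. Every weak limit point therefore lies in $\ker\mathcal A_{id}=\{0\}$. It follows that $h_m$, $\tau_m$ and $L_cv_m$ tend to zero in norm. Testing with $v_m$ gives $\|P_Nv_m\|\to0$, and so $\|v_m\|\to0$, a contradiction.

We now solve

$$\tilde E(v,T)=\zeta\tau,\qquad z-tz_0\in\ker\Pi . \tag{19}$$

Since $Az_0=0$, this is equivalent to

$$(z-tz_0,\tau)=-\mathcal A_N^{-1}\big(\nu k_N(u+tv_0,\cdot)+Q(z)+\mathcal R_1(z)\big).$$

The first term in parentheses is $O(\varepsilon^{d/2})$, independently of $C_0$, and $t=o(\varepsilon^{d/2})$. For $C_0$ large and $\varepsilon$ small, the contraction principle gives a solution with $\|z\|\le C_0\varepsilon^{d/2}$, which depends continuously on $(\varepsilon,z_0,\xi)$. Property (a) holds with

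$$\hat\xi=\nu^{-1}\big(\varepsilon^{-d}\tau|_{\Lambda_1},\ \varepsilon^{-d-1}\tau|_{\Lambda_2}\big).$$

*Step 3. A better estimate in a weaker norm.* For $v\in V$ put

$$|v|_*=\|\nabla v\|_{L^{6/5}(O_2)}+\|\nabla v\|_{L^2(D\setminus O_2)},$$

and let $\theta\in C_c^\infty(O_3)$ equal $1$ on $O_2$. As $d\le3$, Sobolev's inequality gives

$$\|v\|_{L^2}+\|\theta v\|_{W^{1,1}}+\|(1-\theta)v\|_{H^1}\le C|v|_* . \tag{20}$$

Since $u\in L^\infty(O_3)\cap L^4(D)$, it follows that $\|L_cv\|_{V^*}\le C|v|_*$.

We use the following local estimate. If $\varphi\in V$ and $[\varphi,\psi]=\int\mathsf F:\nabla\psi\,dx$ for all $\psi\in V$, then

$$\|\nabla\varphi\|_{L^6(O_1)}\le C\big(\|\mathsf F\|_{L^6(O_2)}+\|\mathsf F\|_{L^2(D\setminus O_2)}\big). \tag{21}$$

To obtain it, multiply $\varphi$ and its local $L^2$ pressure by a cutoff function. Since $L^2\subset W^{-1,6}$ and $H^1\subset L^6$, the product solves a Stokes problem in a $C^2$ subdomain of $\Omega\cap O_2$, with force in $W^{-1,6}$, divergence in $L^6$ and zero boundary values. The $W^{1,6}$ estimate for this problem [8, Section IV.6] gives (21).

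Let $v_1\in V$ solve $\nu[v_1,\cdot]=-\mathcal R(z)$. Then $\|v_1\|\le C\varepsilon^{d/2}$. For $\mathsf F$ and $\varphi$ as above, (18) and Hölder's inequality yield

$$\nu\Big|\int\mathsf F:\nabla v_1\,dx\Big|=|\langle\mathcal R(z),\varphi\rangle|\le C\varepsilon^{d/2+d/3}\|\nabla\varphi\|_{L^6(O_1)} .$$

By (21) and duality, $|v_1|_*\le C\varepsilon^{5d/6}$. The remainder $z_2=z-tz_0-(v_1,0)$ satisfies

$$Az_2-\zeta\tau=-Q(z)-L_cv_1,\qquad \Pi z_2=-\Pi(v_1,0).$$

Since $\mathcal A_{id}$ is an isomorphism and $\Pi$ is bounded in $L^2$, we conclude that

$$z=tz_0+(v_1,0)+z_2,\qquad |v_1|_*+\|z_2\|+|\tau|\le C\varepsilon^{5d/6}=o(t). \tag{22}$$

In particular $|v|_*+|h|\le Ct$. This proves (b) and the two estimates in (c). The convergence in (c) holds because $P_N(u+v)\to u$ by (17), while $P_{id+h}$ tends strongly to the identity on $H^1(D)^d$.

*Step 4. The cost.* The integrals $\tilde J(v,T)$ and $\tilde J(v,id+h)$ differ only by contributions from $\mathcal B_\varepsilon$, which are $O(\varepsilon^d)$ by (H2) and (17). By (20) and (22),

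$$z=(\theta v_1,0)+tz_0+o(t)\quad\text{in }H_0^1(D)^d\times\mathscr H_0,$$

and $\theta v_1\to0$ in $H^1$. As $\tilde J$ is $C^1$,

$$\tilde J(v,id+h)=\tilde J(\theta v_1,id)+tJ'z_0+o(t).$$

Finally, $u$ and $\nabla u$ are bounded on $\operatorname{supp}\theta$, so (H2) gives

$$|\tilde J(\theta v_1,id)-\tilde J(0,id)|\le C\big(\|\theta v_1\|_{W^{1,1}}+\|\theta v_1\|_{H^1}^2\big)=o(t).$$

This proves (d).

*Step 5. The remaining equations.* Let $\lambda\in\Lambda_l$. We first show that

$$|\langle Q(z),\lambda\rangle|\le C(|v|_*+|h|)^2\le Ct^2 . \tag{23}$$

The part of $Q$ which does not contain $v$ is $O(|h|^2)$. The part linear in $v$ has coefficients of size $O(|h|)$. We split $v=\theta v+(1-\theta)v$ and use (20), together with the Lipschitz bounds for $u$ and $\lambda$ in $O_3$. This bounds the linear part by $C|h||v|_*$. After an integration by parts, the quadratic part is at most

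$$C\int|v|^2(|\lambda|+|\nabla\lambda|)\,dx\le C\big(\|\theta v\|_{L^2}^2+\|(1-\theta)v\|_{L^4}^2\big)\le C|v|_*^2 .$$

So (23) holds. Moreover $t^2=\varepsilon^{8d/5}=o(\varepsilon^{d+1})$, because $d\ge2$.

By Lemma 2.2, $\|\lambda\|_\varepsilon\le C\varepsilon^{d/2+l-1}$, and hence $\langle\mathcal R_1(z),\lambda\rangle=O(\varepsilon^{d+l})$. Testing (19) with $\lambda$ and using $\langle Az,\lambda\rangle=0$, we obtain

$$\tau(\lambda)=\nu k_N(u+v,\lambda)+o(\varepsilon^{d+l-1}). \tag{24}$$

Take any sequence of parameters with $\varepsilon\to0$. At $x_i$ we rescale by

$$v^i(x)=s_i^{-1}\mathsf R_i^Tv(x_i+s_i\mathsf R_ix).$$

We define $u^i$ in the same way, and $\lambda^i$ with the factor $s_i^{-l}$. The rescaled domains converge locally to $\mathbb H$. By Taylor's formula, $u^i\to U_{a(x_i)}$ and $\lambda^i\to Y_i$ strongly in $H^1_{loc}$, where $Y_i$ is the profile in the definition of $M^l(x_i,\Phi_i)\lambda$. The norms $\|v^i\|$ are bounded. Along a subsequence, $v^i\rightharpoonup\chi_i$ in $H^1_{loc}$, and $\chi_i\in V(\mathbb H)$ by Lemma A.1(1).

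Equation (19) can be written as

$$\nu[v,\cdot]+\nu k_N(u+v,\cdot)=\zeta\tau-L_cv-Bh-Q(z)-\mathcal R_1(z).$$

By (18) and (22), the right hand side is $o(\varepsilon^{d/2})$ in $V^*$. We test with the field whose rescaling is a given $\varphi\in\mathscr D(\mathbb H)$. It lies in $\mathscr D(\Omega)$ for small $\varepsilon$ and has norm $s_i^{d/2}\|\varphi\|$. Dividing by $s_i^d$ and passing to the limit, we see that $\chi_i$ is the solution of (9) for $\Phi_i$ and $a(x_i)$. Consequently

$$k_N(u+v,\lambda)=\sum_is_i^{d+l-1}k_{\Phi_i}(u^i+v^i,\lambda^i)=\varepsilon^{d+l-1}\Big(\sum_ir_i(\xi)^{d+l-1}M^l(x_i,\Phi_i)\lambda+o(1)\Big).$$

Since the sequence was arbitrary, the error term is uniform. Together with (24) and (16), this proves (e). □

We can now state the first main result.

**Theorem 2.1.** *Assume (H1) and (H3), and let $(v_0,h_0)\in V\times\mathscr H$ satisfy $Lv_0+Bh_0=0$. Then for small $t>0$ there are $T_t\in\mathscr T$ and states $u_t$ on $\Omega_t=T_t(\Omega)$ with the following properties.*

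*(1) The maps $T_t$ are uniformly bi-Lipschitz and converge uniformly to the identity. Outside a fixed number of balls of radius $O(t^{5/(4d)})$ we have $T_t=id+th_0+o(t)$.*

*(2) $u_t\to u$ in $H^1(D)$, and $u^t=P_{T_t}^{-1}u_t$ satisfies*

$$\|u^t-u\|_{H^1}=O(t^{5/8}),\qquad\|u^t-u-tv_0\|_{L^2}=o(t).$$

*(3) For every $j$ satisfying (H2),*

$$\lim_{t\downarrow0}\frac{J(u_t,\Omega_t)-J(u,\Omega)}{t}=J'(v_0,h_0).$$

*Proof.* Apply Proposition 2.1 with $\mathscr K=\{(v_0,h_0)\}$. By (e), the map $\xi\mapsto\xi-\hat\xi$ sends $\Xi$ into itself for small $\varepsilon$. Brouwer's theorem gives a point with $\hat\xi=0$. The assertions follow from (a)–(d), since $\varepsilon^{d/2}=t^{5/8}$. □

**Remark 2.1.** If (6) has a solution, the limit in (3) equals $J'(0,h_0)-\langle Bh_0,\lambda\rangle$, which is the derivative computed in [14]. The theorem also applies with $h_0=0$. Thus every element of $\ker L$ is realized by changes of the wall that vanish to first order away from finitely many points.

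### 2.6 Existence of the adjoint state

Let $J_0,\dots,J_m$, $m\ge0$, be functionals of the form (1). The first is the cost, and the others describe equality constraints.

**Definition 2.1.** *The pair $(u,\Omega)$ is locally optimal if there is $\delta>0$ with the following property. Whenever $T\in\mathscr T$, $u'$ is a state on $T(\Omega)$,*

$$\sup|T-id|+\|u'-u\|_{H^1(D)}<\delta,\qquad J_i(u',T(\Omega))=J_i(u,\Omega)\quad(1\le i\le m),$$

*we have $J_0(u',T(\Omega))\ge J_0(u,\Omega)$.*

**Theorem 2.2.** *Assume (H1) and (H3), let the integrands of $J_0,\dots,J_m$ satisfy (H2), and let $(u,\Omega)$ be locally optimal. Then there is a nonzero vector $(\mu_0,\dots,\mu_m)$ such that, for $J=\sum_i\mu_iJ_i$, the adjoint equation (6) has a solution $\lambda$ with*

$$J'(0,h)-\langle Bh,\lambda\rangle=0\qquad\text{for all }h\in\mathscr H . \tag{25}$$

*If the integrand of $J$ is $C^2$, then (4) holds on $\Gamma$. In particular, for $m=0$ these conclusions hold for $J=J_0$.*

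*Proof.* Put $\mathbf J=(J_0,\dots,J_m)$, and suppose that $\mathbf J':\mathscr N\to\mathbb R^{m+1}$ is onto. Choose a linear right inverse $\mathbf p\mapsto z_0(\mathbf p)$, and apply Proposition 2.1 with $\mathscr K=\{z_0(\mathbf p):|\mathbf p|\le2\}$. By (d) and (e), the continuous maps

$$(\xi,\mathbf p)\mapsto\Big(\hat\xi,\ t^{-1}\big(\tilde{\mathbf J}(v,T)-\mathbf J(u,\Omega)\big)\Big)$$

converge uniformly to the identity on $\Xi\times\{|\mathbf p|\le2\}$. By Brouwer's theorem they take the value $(0,(-1,0,\dots,0))$ for all small $\varepsilon$. By (a)–(c) this contradicts local optimality.

Hence there is $\mu\neq0$ such that $J'=\sum_i\mu_iJ_i'$ vanishes on $\mathscr N$. Then $Az\mapsto J'z$ is a well defined linear functional on the range of $A$. By the open mapping theorem it is bounded on the closed subspace $L(V)$. Since $L(V)$ has finite codimension, it is bounded on the whole range. Extending it to $V^*$, we obtain $\lambda\in V$ with $J'z=\langle Az,\lambda\rangle$ for all $z\in V\times\mathscr H$. This is (6) and (25). Lemma 2.1 then gives (4). □

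The adjoint state in Theorem 2.2 is determined by $\mu$ up to an element of $\Lambda$.

## 3 Examples

Throughout this section we assume (H1).

### 3.1 Vortex reduction

Let $d=2$. The functionals studied in [14] have the integrands

$$j_1=\tfrac12|\operatorname{curl}u|^2,\qquad j_2=\tfrac12|\mathsf Au-u_d|^2,\qquad j_3=g_3(\det\nabla u),\quad g_3(s)=\frac{s_+^3}{1+s^2},$$

where $\mathsf A$ is a constant matrix. We take $u_d\in C^2(\bar D)^2$. Since $g_3\in C^2$ and $g_3'$ is bounded, all three integrands are $C^2$ and satisfy (H2). On $\Gamma$ we have $u=0$, $|\operatorname{curl}u|=|\partial_nu|$ and $\det\nabla u=0$. Theorem 2.2 therefore gives the following.

**Corollary 3.1.** *Let $\nu>0$ be arbitrary. Suppose that $(u,\Omega)$ satisfies (H3) and is locally optimal, with $m=0$, for the integrand $j_1$, $j_2$ or $j_3$. Then the adjoint equation has a solution which satisfies on $\Gamma$, respectively,*

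$$\nu\,\partial_nu\cdot\partial_n\lambda=\tfrac12|\partial_nu|^2,\qquad\nu\,\partial_nu\cdot\partial_n\lambda=-\tfrac12|u_d|^2,\qquad\partial_nu\cdot\partial_n\lambda=0 .$$

### 3.2 Prescribed volume

Let $m=1$ and $J_1=|\Omega|$, as in the minimum drag problem. Theorem 2.2 leaves open whether $\mu_0\ne0$. Fix a domain $\Omega_0\subset D$. Let $J_*(\kappa)$ be the infimum of $J_0$ over all states on domains $T(\Omega_0)$, $T\in\mathscr T$, of volume $\kappa$.

**Theorem 3.1.** *Let the integrand of $J_0$ satisfy (H2). There is a Lebesgue null set $\mathscr Z\subset\mathbb R$ with the following property. Suppose that $(u,\Omega)$ attains $J_*(\kappa)$ and satisfies (H3). If $\kappa\notin\mathscr Z$, or if $\partial_nu$ vanishes at some point of $\Gamma$, then Theorem 2.2 holds with $\mu_0=1$.*

*Proof.* If $\mu_0=0$, then (4) reads $\nu\,\partial_nu\cdot\partial_n\lambda=-\mu_1\neq0$ on $\Gamma$, so $\partial_nu$ has no zero there. This settles the second case.

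Suppose that no multiplier with $\mu_0=1$ exists. By the proof of Theorem 2.2, $J_0'$ and $J_1'$ are linearly dependent on $\mathscr N$, while $J_0'$ is not a multiple of $J_1'$. Hence there is $z_0\in\mathscr N$ with $J_0'z_0=-1$ and $J_1'z_0=0$. Apply Proposition 2.1 to $z_0$. On the set $\mathscr S=\{(\varepsilon,\xi):\hat\xi=0\}$ we obtain states with cost $J_*(\kappa)-t+o(t)$ and volume $\kappa+o(t)$. For $\varepsilon_0$ small, optimality implies that this volume differs from $\kappa$. By compactness it stays away from $\kappa$ when $\varepsilon$ stays away from $0$.

Browder's theorem [4] states that the fixed points of a continuous family of self-maps of a compact convex set, parametrized by a compact interval, contain a connected set joining the two ends of the interval. Thus, for each $\varepsilon_1<\varepsilon_0$, a connected subset of $\mathscr S$ joins $\varepsilon=\varepsilon_1$ to $\varepsilon=\varepsilon_0$. Letting $\varepsilon_1\to0$, we see that the volumes obtained fill a one-sided punctured neighbourhood of $\kappa$. On that side,

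$$\frac{J_*(\kappa')-J_*(\kappa)}{|\kappa'-\kappa|}\to-\infty\qquad\text{as }\kappa'\to\kappa . \tag{26}$$

Let $\mathscr Z$ be the set of $\kappa$ at which $J_*$ is finite and (26) holds on one side. We show that it is null by a monotonicity argument in the spirit of [20]. Consider the right side; the left side is analogous. The points in question are covered by countably many sets $\mathscr Z'$ of diameter less than some $\delta>0$, such that $J_*(\kappa')<J_*(\kappa)$ whenever $\kappa\in\mathscr Z'$ and $\kappa<\kappa'<\kappa+\delta$. The restriction of $J_*$ to $\mathscr Z'$ is decreasing. It therefore extends to a monotone function on $(\inf\mathscr Z',\sup\mathscr Z')$, which has a finite derivative almost everywhere. All but countably many points of $\mathscr Z'$ are limits from the right of points of $\mathscr Z'$. So (26) forces $\mathscr Z'$ to be null. □

### 3.3 Change of the viscosity

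On a fixed domain, a state at a turning point disappears when $\nu$ moves in one direction. A small change of the wall prevents this.

**Theorem 3.2.** *Assume (H3). For every $\nu'$ near $\nu$ there are $T\in\mathscr T$ and a state $u'$ on $T(\Omega)$ for the viscosity $\nu'$. As $\nu'\to\nu$, we have $T\to id$ uniformly and $u'\to u$ in $H^1(D)$. For every $j$ satisfying (H2),*

$$J(u',T(\Omega))-J(u,\Omega)=o\big(|\nu'-\nu|^{1/2}\big).$$

*Proof.* Take $z_0=0$ and $t=|\nu'-\nu|^{1/2}$ in the proof of Proposition 2.1, and add the term $(\nu'-\nu)[P_T(u+v),P_T\,\cdot\,]$ to $Q$. Its norm and its Lipschitz constant are $O(t^2)$. The only properties of $Q$ used there are its Lipschitz bound, (18), and $\langle Q(z),\lambda\rangle=O(t^2)$. All of them remain valid, and we conclude as in Theorem 2.1. □

Since $W$ may be replaced by a smaller open set containing $x_0$, the change of the wall can be confined to any neighbourhood of $x_0$.

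### 3.4 A flow with an abnormal multiplier

The classical Lagrange multiplier theorem requires $\Lambda=\{0\}$. This can fail even if the whole boundary is smooth and movable.

**Proposition 3.1.** *Let $d=3$ and $\nu>0$. There are a smooth solid torus $\Omega$, a smooth force $f$ and a state $u$ with $g=0$, such that $\partial_nu\neq0$ everywhere on $\partial\Omega$ and $\Lambda\ne\{0\}$. Here $W=D$ is a ball containing $\bar\Omega$.*

*Proof.* We have $(\nabla u)^T\lambda=\nabla(u\cdot\lambda)-(\nabla\lambda)^Tu$. By Lemma 2.1, it is therefore enough to find smooth divergence free fields $u$ and $\lambda\ne0$ which vanish on $\partial\Omega$, satisfy $\partial_nu\neq0$ and $\partial_nu\cdot\partial_n\lambda=0$ there, and for which

$$\nu\Delta\lambda+(\nabla\lambda+\nabla\lambda^T)u\quad\text{is a gradient.} \tag{27}$$

The force is then any smooth extension of $-\nu\Delta u+(u\cdot\nabla)u$.

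Use cylindrical coordinates $(r,\vartheta,z)$. Put $\rho=|(r-R,z)|$ with $R$ large, and $\Delta_2=\partial_r^2+\partial_z^2$. Let $\phi=z\eta(\rho)$, where $\eta$ is smooth, $\eta=1$ for $\rho\le2$ and $\eta=0$ for $\rho\ge3$. Set $w=r^{-1}(\partial_z\phi\,e_r-\partial_r\phi\,e_z)$. For $\rho\le2$ this is the harmonic field $e_r/r$. We look for

$$\lambda=\delta w+r(\alpha-\alpha_*)e_\vartheta,\qquad u=r^{-1}\beta\,e_\vartheta,$$

with functions $\alpha,\beta$ of $(r,z)$ and constants $\delta>0$, $\alpha_*$. On a simply connected cross-section, (27) is equivalent to

$$\nu\big(\Delta_2\alpha+\tfrac3r\partial_r\alpha\big)+2\delta r^{-3}w_r\beta=0,\qquad\partial_r\beta\,\partial_z\alpha-\partial_z\beta\,\partial_r\alpha=\nu\delta S, \tag{28}$$

where $S=\partial_z(\Delta w)_r-\partial_r(\Delta w)_z$. The function $S$ is odd in $z$ and supported in $2\le\rho\le3$.

Let $\alpha_0(\rho)$ be a smooth radial function such that $-\Delta_2\alpha_0$ is nonnegative, equals $1$ near $\rho=0$ and vanishes for $\rho\ge1$. Then $\alpha_0$ is strictly decreasing, and $-\Delta_2\alpha_0=G(\alpha_0)$ with $G\in C^\infty(\mathbb R)$, $G=0$ below $\alpha_0(1)$. Fix a disc $\{\rho<\rho_1\}$, $\rho_1>5$, on which the Dirichlet problem for $\Delta_2+G'(\alpha_0)$ is uniquely solvable. This is possible because the eigenvalues are strictly monotone in $\rho_1$.

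Let $\alpha$ be even in $z$, with $\|\alpha-\alpha_0\|_{C^2}\le\delta_1$ small. The level curves of $\alpha$ that meet $\operatorname{supp}S$ are regular closed curves in $\{3/2<\rho<7/2\}$, symmetric in $z$. On each of them $\oint S\,|\nabla\alpha|^{-1}ds=0$. Integrating along level curves from the ray $\{z=0,\ r>R\}$, we obtain an even function $b[\alpha]$, supported in this annulus, with

$$\partial_rb\,\partial_z\alpha-\partial_zb\,\partial_r\alpha=S .$$

The map $\alpha\mapsto b[\alpha]$ is bounded and continuous from $C^2$ to $C^1$, and it loses one derivative in higher Hölder spaces as well. With $\beta=\nu\big(R^4G(\alpha)/(2\delta)+\delta\,b[\alpha]\big)$, system (28) reduces to

$$\Delta_2\alpha+\tfrac3r\partial_r\alpha+(R/r)^4G(\alpha)+2\delta^2r^{-3}w_r\,b[\alpha]=0 .$$

This has the form $(\Delta_2+G'(\alpha_0))(\alpha-\alpha_0)=\mathcal F(\alpha)$, where $\|\mathcal F(\alpha)\|_{C^1}\le C(\delta_1^2+R^{-1}+\delta^2)$. The Dirichlet solution operator is compact from $C^1$ to $C^2$. Choose $\delta_1$ small, and then $R^{-1}$ and $\delta$ small. Schauder's theorem gives an even solution $\alpha$, which is smooth by bootstrapping.

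Let $\alpha_*=\alpha_0(4)$, and let $\Omega$ be the solid torus with cross-section $\{\alpha>\alpha_*\}$. Then $\lambda=0$ on $\partial\Omega$, and $w$ and $\beta$ vanish near $\partial\Omega$. Finally we add to $u$ the divergence free field

$$r^{-1}\psi(\alpha)\,(\partial_z\alpha\,e_r-\partial_r\alpha\,e_z),$$

where $\psi$ is smooth, $\psi(s)=s-\alpha_*$ near $\alpha_*$, and $\psi(\alpha)=0$ on $\operatorname{supp}w$. This field is annihilated by $\nabla\lambda+\nabla\lambda^T$, so (27) is preserved. On $\partial\Omega$ we now have $u=0$, and $\partial_nu$ is a nonzero meridional vector, while $\partial_n\lambda$ is a nonzero multiple of $e_\vartheta$. □

## A Appendix

Here $\xi\in\mathbb R^{d-1}$ is the variable of the unitary Fourier transform in $x'$, and

$$\mathsf M(\xi)=|\xi|\,I+\frac{\xi\otimes\xi}{|\xi|}.$$

**Lemma A.1.** *(1) $V(\mathbb H)$ consists of all divergence free $v\in H^1_{loc}(\mathbb R^d)^d$ with $\nabla v\in L^2$ and $v=0$ outside $\mathbb H$.*

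*(2) Let $v,\psi$ be divergence free in $\mathbb H$, with gradients in $L^2(\mathbb H)$ and compactly supported traces $(\alpha,\beta)$ and $(\alpha_1,0)$. If $v$ is orthogonal to $V(\mathbb H)$, then*

$$\int_{\mathbb H}\nabla v:\nabla\psi\,dx=\int\mathsf M\hat\alpha\cdot\overline{\hat\alpha_1}\,d\xi-\int\beta\operatorname{div}\alpha_1\,dx',$$

*where the last integral is the pairing of $H^{1/2}$ and $H^{-1/2}$.*

*Proof.* (1) Cut $v$ off between the radii $R$ and $2R$, and correct the divergence by Bogovskii's operator on the half-annulus [8, Chapter III]. By scaling and Poincaré's inequality, the error is at most $C\|\nabla v\|_{L^2(|x|>R)}$. The resulting field is a divergence free element of $H_0^1$ of a half-ball, and hence a limit of elements of $\mathscr D(\mathbb H)$. The converse inclusion is clear.

(2) Let $\mathbf a$ be the harmonic extension of $(\alpha,\beta)$, and put $\hat\Theta=(\hat\beta-i\xi\cdot\hat\alpha/|\xi|)e^{-|\xi|y}$. Then $\partial_y\Theta=\operatorname{div}\mathbf a$. So $\mathbf a-y\nabla\Theta$ is a Stokes field of finite energy, with pressure $-2\partial_y\Theta$ and trace $(\alpha,\beta)$. By (1) it equals $v$. At $y=0$, the Fourier transform of $-\partial_yv'$ is $\mathsf M\hat\alpha+i\xi\hat\beta$. By (1) we may also replace $\psi$ by the Stokes field with the same trace. Integration by parts in $y$, for each $\xi$, gives the formula. □

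**Lemma A.2.** *The matrix $\Sigma_\omega$ is positive definite. If $d=3$ and $\omega=\{\delta^2x_1^2+x_2^2<1\}$ with $\delta>0$ small, it is not a multiple of the identity.*

*Proof.* We have $a\cdot\Sigma_\omega a=\sup\ell_{U_a}(\psi)^2/\|\psi\|^2$, and the supremum may be restricted to even $\psi\in\mathscr D(G_\omega)$. Their traces are the fields $(\alpha,0)$ with $\alpha\in C_c^\infty(\omega)^{d-1}$. Every such $\alpha$ occurs: take $\psi=(\phi'(y)\alpha,-\phi(y)\operatorname{div}\alpha)$ with an odd $\phi\in C_c^\infty(\mathbb R)$, $\phi'(0)=1$. Minimizing the energy in both half-spaces for a given trace, we obtain from Lemma A.1

$$a\cdot\Sigma_\omega a=\sup_\alpha\frac{\big(\int a\cdot\alpha\,dx'\big)^2}{2\int\mathsf M\hat\alpha\cdot\overline{\hat\alpha}\,d\xi}.$$

This is positive for $a\ne0$. For the ellipse, rescaling $x_1$ gives

$$2\delta\,(\Sigma_\omega)_{ii}=\sup_\alpha\frac{\big(\int\alpha_i\,dx'\big)^2}{\int\mathsf M(\delta\xi_1,\xi_2)\hat\alpha\cdot\overline{\hat\alpha}\,d\xi},$$

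where $\alpha$ is now supported in the unit disc. Let $C_*$ be the supremum of $(\int\phi\,dx')^2/\int|\xi_2||\hat\phi|^2d\xi$ over scalar test functions $\phi$ on the disc. It is positive, and it is finite by the one-dimensional Poincaré inequality in $H^{1/2}$. The choice $\alpha=(\phi,0)$ yields

$$\liminf_{\delta\to0}2\delta\,(\Sigma_\omega)_{11}\ge C_* .$$

On the other hand, with $s=|\xi_2|/|\xi|\in[0,1]$,

$$\big(\mathsf M(\xi)^{-1}\big)_{22}=\frac{s-s^3/2}{|\xi_2|}\le\frac{3}{5|\xi_2|}.$$

By the Cauchy–Schwarz inequality, $\mathsf M(\delta\xi_1,\xi_2)\hat\alpha\cdot\overline{\hat\alpha}\ge\frac53|\xi_2||\hat\alpha_2|^2$. Hence $2\delta\,(\Sigma_\omega)_{22}\le\frac35C_*$ for all $\delta$, and the two diagonal entries differ when $\delta$ is small. □
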